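# Exactly consistent robust estimation of the mean for several common families of distributions at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative mean has breakdown point 1/8 and is consistent for symmetric distributions and one skewed shape. Here it is proven that a single affine equivariant estimator is exactly consistent for all continuous symmetric distributions, all Weibull, gamma and lognormal distributions, and all Pareto distributions with index at least a fixed $\alpha_0>1$. Its breakdown point at every continuous distribution is 1/2, the largest possible. Throughout the class of consistency it has a bounded influence function and a locally uniform normal limit, even where the families meet. Near this class it can be made to ignore any prescribed fraction, below one half, of each tail. Alternatively, its asymptotic variance on the class can be held to at most $1+\delta$ times that of the sample mean, for any $\delta>0$. Central moments are treated for finite unions of families satisfying analyticity and properness conditions. The proofs establish existence and do not supply a numerical algorithm.

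invariant mean | breakdown point | L-statistics | analytic families | central moments

The mean of a skewed distribution depends on its tails, and a robust estimator must be insensitive to them. Lee (2023) (1) proposed reconciling these demands by an *invariant mean*, a robust estimator consistent for both the symmetric distributions and a skewed one. The relative mean, $(1+d)\mathrm{BM}-d\cdot\mathrm{median}$, where BM is a symmetric weighted average, achieves this for the exponential distribution with breakdown point 1/8. For other shapes of the Weibull, gamma, Pareto and lognormal families, the evidence in (1) is numerical and the claim is near-consistency. A later version (2024) (2) calibrates $d$ to an arbitrary single location–scale family. Both papers also treat one shape–scale family by fixed-point iteration, under additional hypotheses on kernel distributions.

For one specified family, consistent robust estimators were given by He and Fung (1999) (3), Marazzi and Ruffieux (1999) (4), and Brazauskas, Jones and Zitikis (2009) (5). Several families can be handled by minimum distance methods or robust model selection (6, 7). However, the limit laws of estimators computed after selection are generally not uniform where models meet (8). The present families do meet. Three of them pass through the exponential distribution, and the gamma and lognormal families are tangent at the normal distribution. The purpose of this paper is to obtain exact consistency on their union from one smooth functional.

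Fix $\alpha_0>1$. Let $\mathcal C$ consist of the continuous symmetric distributions and the laws of $aX+b$, $a\ne0$, where $X$ is Weibull, gamma or lognormal with any shape, or Pareto with index $\alpha\ge\alpha_0$. The generalized Gaussian distributions are included by symmetry. Write $\mu(F)$ for the mean, or for the center if $F$ is symmetric. Put
$$\rho(F,G)=\sup_{I\text{ an interval}}|F(I)-G(I)|,$$
which is at most the total variation distance.

A distribution is identified with its quantile function $Q$. For $0\le\epsilon<\frac12$, set
$$J=(\epsilon,\tfrac12)\cup(\tfrac12,1-\epsilon),\qquad \mathcal W=C_c^\infty(J),\qquad L_w(Q)=\int_0^1Qw\,dp .$$
A functional is called *smooth* if it is locally a $C^\infty$ function of finitely many $L_w$, $w\in\mathcal W$.

**Theorem .1.** *For every $\alpha_0>1$ and $0\le\epsilon<\frac12$ there is a functional $T$, defined on all distributions, with $T(aX+b)=aT(X)+b$ for $a\neq0$, such that:*

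*(i) $T(F)=\mu(F)$ for every $F\in\mathcal C$.*

*(ii) For every continuous $F$, $T$ is weakly continuous at $F$ and is bounded on $\{G:\rho(F,G)\le r\}$ for each $r<\frac12$.*

*(iii) $T$ is smooth on a weakly open set containing $\mathcal C$. At each $F\in\mathcal C$ it has a bounded influence function, with variance $V(F)>0$. If $F^{(n)}\to F$ weakly and $\mathbb F_n$ is the empirical distribution of $n$ independent observations from $F^{(n)}$, then*
$$\sqrt n\,\big(T(\mathbb F_n)-T(F^{(n)})\big)\Rightarrow N(0,V(F)).$$

*(iv) If $\epsilon=0$ and $\delta>0$ is given, $T$ can be chosen so that $V(F)\le(1+\delta)\operatorname{Var}(F)$ for every $F\in\mathcal C$.*

*Proof.* Theorem D.2 gives a smooth equivariant functional $T_0$ satisfying (i). Theorem E.1 gives the conclusions of (iii) for $T_0$, and Theorem E.2 gives (iv). Theorem F.1 modifies $T_0$, without changing it near $\mathcal C$, so that (ii) holds. □

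By (i) and (ii), the estimator $T(\mathbb F_n)$ is strongly consistent on $\mathcal C$. By equivariance, $T$ also equals the center of every discontinuous symmetric distribution. The choice $\alpha_0=2$ covers all Pareto distributions with finite variance.

> **Significance Statement.** A robust estimator of the mean is usually calibrated to one distributional assumption. This article shows that it can be calibrated exactly to symmetry and to four skewed families simultaneously, provided the Pareto index stays away from 1. This costs nothing in breakdown point and, if no fixed trimming level is imposed, arbitrarily little asymptotic efficiency relative to the sample mean.

## Background and Main Results

### A. Invariant mean

The relative mean is a linear combination of quantiles with constant coefficients. Adding terms to such a combination cannot give Theorem .1.

**Theorem A.1.** *Let $\nu$ be a finite signed measure with compact support in $(0,1)$. In each of the Weibull, lognormal and Pareto families, the identity $\int Q\,d\nu=\mu$ holds for only finitely many shapes, with the threshold parameter in its standard position.*

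*Proof.* Let $z(p)$ be the standard normal quantile function. Up to scale, $Q=e^{\theta\Lambda}$ with $\theta>0$, where respectively
$$\Lambda(p)=\log(-\log(1-p)),\qquad z(p),\qquad -\log(1-p).\tag{1}$$
The function $f(\theta)=\int e^{\theta\Lambda}d\nu$ is entire, and $|f(\theta)|\le Ce^{C|\theta|}$. The means are $\Gamma(1+\theta)$, $e^{\theta^2/2}$ and $1/(1-\theta)$. They exceed $|f|$ as $\theta\to\infty$, $\infty$ and $1$, respectively. The solutions are therefore zeros, in a compact interval, of a nonzero function analytic near that interval. □

The correction must thus depend nonlinearly on the shape. Fix $v\in\mathcal W$ with $v\ge0$, $\int v=1$ and $v(p)=v(1-p)$. Define
$$m=L_v,\qquad s=L_{v\operatorname{sgn}(p-1/2)},\qquad u=\frac{Q-m}{s}.$$
Always $s\ge0$, and $s>0$ for continuous distributions. When $s>0$, call $u$ the *shape* of $Q$. Reflection is $Q^*(p)=-Q(1-p)$, almost everywhere. It changes the sign of $m$, preserves $s$, and sends $u$ to $u^*$.

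Give the set $\mathcal S$ of shapes the topology generated by the $L_w$, $w\in\mathcal W$. Each $L_w$ is weakly continuous, so this topology is no finer than the weak one. When $\epsilon=0$ the two coincide, because a monotone function lies between its averages immediately to the left and right of a point.

### B. Analytic families

Noetherianity has long been used to reduce infinitely many analytic conditions to finitely many, as in the work of Françoise and Yomdin (1997) on Bautin ideals (9). Sontag (2002) obtained identification of analytic systems from finitely many experiments (10), and Cârstea (2026) obtained Hölder stability from finitely many measurements (11). The argument below borrows this finiteness idea. It applies it to a subalgebra, which yields an analytic recovery formula on a singular union.

**Definition B.1.** Quantile functions $Q_\theta$ of continuous distributions, with $\theta$ in an open subset of $\mathbb R^l$, form an *analytic family of order $k$* if:

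(a) $Q_\theta(p)$ is real analytic in $(\theta,p)$ for $p\neq\frac12$;

(b) $Q_\theta$ and each of its $\theta$-derivatives have locally bounded norms in $L^k(0,1)$, and the first $k$ moments are analytic in $\theta$;

(c) $1,Q_\theta,\partial_1Q_\theta,\dots,\partial_lQ_\theta$ are linearly independent for each $\theta$.

Let $g(u)=\int u$ if $k=1$, and $g(u)=\int(u-\int u)^k$ if $k\ge2$. Write $u_\theta$ for the shape of $Q_\theta$.

Three standard facts will be used. The ring of convergent real power series is a Noetherian local ring (12). If $M$ is a finitely generated module over such a ring, with maximal ideal $\mathfrak m$, then $\bigcap_q\mathfrak m^qM=0$ (Krull). For any submodule $A\subset M$, there is a $q$ with $A\cap\mathfrak m^qM\subset\mathfrak m^2A$ (Artin–Rees) (13).

**Theorem B.1.** *Let $\theta_1,\dots,\theta_r$ be parameter points of analytic families of order $k$, whose shapes all agree on $J$ with $u_0$. There is a finite vector $y(u)=(L_{w_i}(u-u_0))_i$, $w_i\in\mathcal W$, with the following properties.*

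*(i) The map $\theta\mapsto y(u_\theta)$ is an immersion at each $\theta_i$. There is one analytic function $\Phi$ near $0$ such that $g(u_\theta)=\Phi(y(u_\theta))$ near every $\theta_i$.*

*(ii) Suppose $k=1$, $\epsilon=0$, and $v_j\in\mathcal W$ are uniformly bounded and tend to $1$ almost everywhere. Then $g_j=g-L_{v_j}$ has such a representation $\Phi_j$, with $\Phi_j(0)\to0$ and $\nabla\Phi_j(0)\to0$.*

*Proof.* A nonzero function analytic on both halves of $(0,1)$ cannot vanish on $J$. Thus, on any finite-dimensional space of such functions, the $L_w$ span the dual space. By (c), the first derivatives of $u_\theta$ are linearly independent. So a finite list of weights makes $y(u_\theta)$ an immersion at every $\theta_i$.

Let $\mathcal O=\bigoplus_i\mathcal O_i$, where $\mathcal O_i$ is the ring of analytic germs at $\theta_i$. Composition with $y(u_\theta)$ maps the convergent power series in $y$ into $\mathcal O$. By the implicit function theorem, they map onto each $\mathcal O_i$ separately. Hence $\mathcal O$ is a finitely generated module over this power series ring.

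Every longer list of weights has an image in $\mathcal O$, and these images are submodules. By the ascending chain condition, some list has a maximal image $A$. Use this list as $y$, and let $\mathfrak m$ be the maximal ideal of its power series ring. By maximality, the algebra $A$ contains the germ of $L_w(u_\theta)$ for every $w\in\mathcal W$. Also, $\mathfrak m^q\mathcal O$ consists exactly of the germs vanishing to order at least $q$ at every $\theta_i$.

Fix $q$. By (b), Taylor's formula and Minkowski's inequality, the Taylor expansions of $u_\theta$ are valid in $L^k$. Let $E\subset L^k$ be the span of their coefficients of order less than $q$, at all the $\theta_i$. By the first paragraph, there is a finite sum
$$P=\sum_j e_jL_{w'_j},\qquad e_j\in E,\quad w'_j\in\mathcal W,$$
that fixes $E$ pointwise. Therefore $\|u_\theta-Pu_\theta\|_k=O(|\theta-\theta_i|^q)$.

Since $g$ is locally Lipschitz on $L^k$, the analytic germ $g(u_\theta)-g(Pu_\theta)$ lies in $\mathfrak m^q\mathcal O$. The germ $g(Pu_\theta)$ is a polynomial in the $L_{w'_j}(u_\theta)$, so it lies in $A$. Thus $g(u_\theta)\in A+\mathfrak m^q\mathcal O$ for every $q$. Krull's theorem for $\mathcal O/A$ gives $g(u_\theta)\in A$, which is (i).

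For (ii), the germs $g_j(u_\theta)$ also lie in $A$. Their Taylor coefficients have the form $\int(1-v_j)e$ with $e\in L^1$, so they tend to zero. Choose $q$ with $A\cap\mathfrak m^q\mathcal O\subset\mathfrak m^2A$. The class of a germ in $A/\mathfrak m^2A$ is then a linear function of its finitely many Taylor coefficients of order less than $q$. So the classes of the $g_j(u_\theta)$ tend to zero.

The space $A/\mathfrak m^2A$ is spanned by $1$ and the coordinates of $y$. Consequently $g_j(u_\theta)$ is an affine function of $y$, with coefficients tending to zero, plus an element of $\mathfrak m^2A$. This proves (ii). □

### C. The common unimodal distributions

With $\Lambda$ as in (1), use the parametrization
$$Q_\theta=\frac{e^{\theta\Lambda}-1}{\theta},\qquad Q_0=\Lambda .\tag{2}$$
For $\theta>0$ these are affine images of the Weibull, lognormal and Pareto distributions. At $\theta=0$ they are the Gumbel (minimum), normal and exponential distributions.

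**Theorem C.1.** *The three families (2) are analytic of order $k$ on $\theta>-1/k$, $\theta\in\mathbb R$ and $\theta<1/k$, respectively. The gamma and generalized Gaussian families are analytic of every order, for positive finite shape parameters.*

*Proof.* For (2), condition (a) is clear. Since $Q_\theta=\int_0^\Lambda e^{\theta t}dt$,
$$|\partial_\theta^jQ_\theta|\le|\Lambda|^{j+1}\max(1,e^{\Lambda\operatorname{Re}\theta}),$$
also for complex $\theta$. This gives (b). Condition (c) follows from the independence of $1,e^{\theta\Lambda},\Lambda e^{\theta\Lambda}$ for $\theta\ne0$, and of $1,\Lambda,\Lambda^2$.

Let $Y_\alpha$ be gamma with shape $\alpha$, and let $x(\alpha,p)$ be the quantile function of $\log Y_\alpha$. It is analytic by the implicit function theorem. The density of $\log Y_\alpha$ is $e^{\alpha x-e^x}/\Gamma(\alpha)$. Put $c=\Gamma'(\alpha)/\Gamma(\alpha)$. Differentiating the lower and the upper tail probabilities gives $\partial_\alpha x=\omega(\alpha,x)$, where
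$$\omega=\int_0^\infty(c+r-x)\,e^{-\alpha r+e^x(1-e^{-r})}dr=\int_0^\infty(x+r-c)\,e^{\alpha r-e^x(e^r-1)}dr .$$

Every partial derivative of $\omega$ is $O(1+|x|)$, locally uniformly in $\alpha$. For $x\le0$, differentiate the first integral. For $x\ge0$, differentiate the second and use $\zeta^je^{-\zeta}\le C_je^{-(e^r-1)/2}$, where $\zeta=e^x(e^r-1)$. It follows that
$$\partial_\alpha^jx=(\partial_\alpha+\omega\partial_x)^{j-1}\omega=O\big((1+|x|)^j\big).$$

The gamma quantile function is $e^x$. The generalized Gaussian with exponent $1/\alpha$ has quantile function $\operatorname{sgn}(p-\frac12)e^{\alpha x(\alpha,|2p-1|)}$. In both cases the $j$th derivative is $O(|Q|(1+|x|)^j)$. The moments are zero or ratios of gamma functions. So (a) and (b) hold.

For the gamma family, $\omega=-x/\alpha+O(1)$ as $p\to0$. Hence $Q$ and $\partial_\alpha Q=Q\omega$ tend to zero while their ratio is unbounded, which gives (c). For the generalized Gaussian family, $Q$ and $\partial_\alpha Q$ are odd about $\frac12$. Their ratio $x+\alpha\omega$ is unbounded because $\omega>0$ for $x>c$. This gives (c) again. □

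Large gamma shapes need separate treatment. Define the *gamma line* by
$$Z_\tau=\tau Y_{1/\tau^2}-1/\tau\quad(\tau\ne0),\qquad Z_0\sim N(0,1).$$
It is an analytic family away from $\tau=0$. At $\tau=0$, only smoothness will be used.

**Theorem C.2.** *For $k=1$, the conclusions of Theorem B.1 hold for the gamma line and the lognormal family at their common normal member, with $C^\infty$ in place of analytic.*

*Proof.* The characteristic function of $Z_\tau$ is
$$\varphi_\tau(t)=\exp(-t^2\xi(i\tau t)),\qquad \xi(w)=\int_0^1\frac{r\,dr}{1-rw}.$$
Each derivative of $\xi$ is bounded on the imaginary axis. So for $|\tau|\le\tau_0$,
$$|\partial_\tau^j\varphi_\tau(t)|\le C_j(1+|t|)^{3j}(1+\tau_0^2t^2)^{-1/(2\tau_0^2)}.$$
By Fourier inversion, for each $j$ the distribution function is $C^j$ in $(\tau,x)$ for sufficiently small $|\tau|$. For $\tau\ne0$ it is analytic inside the support. The quantile function is therefore $C^\infty$ in $(\tau,p)$ near $\{0\}\times(0,1)$.

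The third and fourth cumulants are $2\tau$ and $6\tau^2$. The Cornish–Fisher expansion (14) gives the first line below. The second is the centered lognormal family (2) with $\theta=2\tau/3$. Both hold locally uniformly in $p$:
$$Q^G_\tau=z+\tfrac{\tau}{3}(z^2-1)+\tfrac{\tau^2}{36}(z^3-7z)+O(\tau^3),$$
$$Q^L_\tau=z+\tfrac{\tau}{3}(z^2-1)+\tfrac{2\tau^2}{27}z^3+O(\tau^3).$$

The two shapes thus have expansions $e_0+\tau e_1+\tau^2e_2^G$ and $e_0+\tau e_1+\tau^2e_2^L$. As polynomials in $z$, $e_1$ has degree two and $e_2^G-e_2^L$ has degree three. Both families have mean zero, and every displayed coefficient integrates to zero. Hence $g$ and $g_j$ are smooth along each curve of shapes, and their Taylor coefficients through order two are obtained by applying them to the $e$'s.

Choose weights $w,w'$ with
$$L_w(e_1)=1,\qquad L_{w'}(e_1)=0,\qquad L_{w'}(e_2^G-e_2^L)=1,$$
and put $y=(t,\kappa)=(L_w(u-e_0),L_{w'}(u-e_0))$. Then $t$ is a local parameter on both curves. In this parameter,
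$$\kappa^G(t)-\kappa^L(t)=t^2+O(t^3),\qquad g^G(t)-g^L(t)=O(t^2).$$
The quotient of these differences is smooth at zero, so
$$\Phi(t,\kappa)=g^L(t)+\big(\kappa-\kappa^L(t)\big)\frac{g^G(t)-g^L(t)}{\kappa^G(t)-\kappa^L(t)}$$
is smooth. It agrees with $g$ on both curves.

The same formula applies to $g_j$. The value and gradient at zero are linear in the Taylor coefficients of $g_j$ through order two, which tend to zero by dominated convergence. □

The remaining noncompact ends are all of one kind.

**Definition C.1.** A sequence of distributions *spreads* if, after a translation and possibly a reflection of each term, its quantile functions are positive and $Q_n(p')/Q_n(p)\to\infty$ whenever $0<p<p'<1$.

A *model of order $k$* consists of the affine images of finitely many analytic families of order $k$, restricted to parameter sets whose disjoint union $K$ is *proper*. This means that every sequence in $K$ has a subsequence that converges in $K$ or spreads. Reflected families are added as necessary, so that the shapes $u_\theta$, $\theta\in K$, are closed under reflection.

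Let $\mathcal M_0$ consist of the affine images of the following:

- the gamma line and the lognormal family, each with parameter in $\mathbb R$;
- the Weibull family with $\theta\in[0,\infty)$, and its reflection;
- the Pareto family with $\theta\in[0,1/\alpha_0]$, and its reflection.

The Weibull and lognormal families spread as $|\theta|\to\infty$, by (2). As $\alpha\to0$, $P(Y_\alpha\le t^{1/\alpha})\to t$ for $0<t<1$. So the gamma quantiles satisfy $Q_\alpha(p)^\alpha\to p$, and the gamma line spreads as $|\tau|\to\infty$. Thus $\mathcal M_0$ meets the definition of a model of order 1, except at $\tau=0$.

Only two parameter points of $\mathcal M_0$ have the normal shape, namely those in Theorem C.2. Every other member is either Gumbel or has support bounded on one side. Members that agree on $J$ agree everywhere, by analyticity in $p$.

From now on, $\mathcal M$ denotes either a model of order $k$, or $\mathcal M_0$ with $k=1$. For $k=1$, enlarge the notation $\mathcal C$ to mean the union of $\mathcal M$ and the continuous symmetric distributions.

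### D. A union of families as the consistent distribution

**Theorem D.1.** *For $u_0\in\mathcal S$, the set $Z=\{\theta\in K:u_\theta=u_0\text{ a.e. on }J\}$ is finite. For each open $N\supset Z$ in $K$, there is a neighborhood $U$ of $u_0$ such that $u_\theta\in U$ implies $\theta\in N$.*

*Proof.* Choose $p<p'$ and a probability weight $w_+\in\mathcal W$, with $v$ supported to the left of $p$ and $w_+$ to the right of $p'$. Let $w_-(t)=w_+(1-t)$. For positive $Q$, both $m$ and $s$ are at most $Q(p)$, so
$$L_{w_+}(u)\ge Q(p')/Q(p)-1.$$
Hence $D(u)=|L_{w_+}(u)|+|L_{w_-}(u)|$ diverges along every spreading sequence. By properness, $K_0=\{\theta:D(u_\theta)\le D(u_0)+1\}$ is compact.

The set $Z$ is closed in $K_0$. It is discrete by the immersion property in Theorems B.1 and C.2, so it is finite.

Each point of $K_0\setminus N$ has a neighborhood on which some $|L_w(u_\theta-u_0)|$ exceeds a positive constant. Finitely many of these neighborhoods cover $K_0\setminus N$. Define $U$ by the opposite strict inequalities, together with $D(u)<D(u_0)+1$. □

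**Theorem D.2.** *There is a smooth $\Phi$ on $\mathcal S$ with $\Phi(u_\theta)=g(u_\theta)$ for all $\theta\in K$. For $k=1$, the functional*
$$T_0=m+\tfrac s2\big(\Phi(u)-\Phi(u^*)\big),\qquad T_0=m\ \text{ if } s=0,\tag{3}$$
*is affine equivariant, is smooth on $\{s>0\}$, and equals $\mu$ on $\mathcal C$.*

*Proof.* Fix $u_0$. If $Z$ is nonempty, Theorem B.1 or C.2 solves the problem on a neighborhood $N$ of $Z$. Theorem D.1 turns this into a smooth solution on a neighborhood $U$ of $u_0$. If $Z$ is empty, take $N$ empty. Then $U$ contains no model shape, and any smooth function is a solution.

Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to one near $u_0$, with closed support in $U$. It can be taken to depend on the finitely many $L_w$ defining a basic neighborhood. The interiors of the sets $\{\chi=1\}$ form a weakly open cover. The weak topology is second countable, so countably many cutoffs $\chi_1,\chi_2,\dots$ suffice.

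The functions $\psi_i=\chi_i\prod_{j<i}(1-\chi_j)$ form a locally finite smooth partition of unity. If $\Phi_{(i)}$ are the corresponding local solutions, put $\Phi=\sum_i\psi_i\Phi_{(i)}$.

Equivariance and smoothness of (3) are immediate. On the model, $\Phi(u)=\mu(u)$ and $\Phi(u^*)=-\mu(u)$, so $T_0=\mu$. On a symmetric distribution, equivariance forces $T_0$ to equal the center. □

### E. Variance

The differential of an L-statistic is classical (15). A locally uniform version is needed here.

**Theorem E.1.** *Let $T$ be smooth on a weak neighborhood of $F$. Uniformly for $G,G'$ in a smaller neighborhood,*
$$T(G')-T(G)=\int \mathrm{IF}(x;G)\,dG'(x)+O(\|G'-G\|_\infty^2).\tag{4}$$
*Here $\mathrm{IF}(\cdot\,;G)$ is bounded and continuous, has $G$-mean zero, and depends continuously on $G$ in the supremum norm. The variance $V(G)=\int\mathrm{IF}^2dG$ is weakly continuous, and the normal limit in Theorem .1(iii) holds. If $T$ is translation equivariant and $F$ is continuous, then $V(F)>0$.*

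*Proof.* With $W(p)=\int_0^pw$, Fubini's theorem gives
$$L_w(G')-L_w(G)=-\int\big(W(G'(t))-W(G(t))\big)\,dt .$$
Near $F$, the integrand vanishes outside a fixed bounded interval. Taylor's formula gives (4) for $L_w$, with
$$\mathrm{IF}_w(x;G)=\int w(G(t))\big(G(t)-\mathbf 1_{x\le t}\big)\,dt.\tag{5}$$
Dominated convergence gives continuity in $G$. The chain rule extends these statements to $T$. Its influence function is (5) for a weight $w$ depending on $G$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\mathbb F_n-F^{(n)}\|_\infty=O_P(n^{-1/2})$. The normal limit follows from (4) and the central limit theorem for bounded triangular arrays.

Translation equivariance forces $\int w=1$, so $w$ is positive on some interval of probabilities. If $F$ is continuous, (5) is strictly increasing across the corresponding quantiles. Hence $V(F)>0$. □

In particular, $V(\mathbb F_n)\to V(F)$ in probability. Wald intervals for the mean therefore have correct limiting coverage along every sequence in $\mathcal C$ converging to a member of $\mathcal C$, even if the sequence alternates between families.

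Bickel and Lehmann (1975) bounded the efficiency loss of a trimmed mean uniformly over distributions (16). The corresponding bound here follows from (5), whose Lipschitz constant in $x$ is at most $\sup|w|$:
$$V_{L_w}(F)\le\sup|w|^2\operatorname{Var}(F).\tag{6}$$

**Theorem E.2.** *For $k=1$, $\epsilon=0$ and $\delta>0$, the functional (3) can be chosen with $V(F)\le(1+\delta)\operatorname{Var}(F)$ on $\mathcal C$.*

*Proof.* Call a smooth $\Phi$ on $U$ *good* if $m+s\Phi(u)$ equals $\mu$ and satisfies the variance bound at every $F\in\mathcal C$ with shape in $U$. Take symmetric probability weights $v_j\in\mathcal W$ with $v_j\to1$ on $J$ and $\sup v_j\to1$. The first step is to find a good function near each $u_0$.

If $Z$ is empty, choose $U$ without model shapes and take $\Phi=L_{v_j}$. This is exact on symmetric distributions, and (6) makes it good for large $j$.

Otherwise $u_0$ is a model shape. Take $\Phi=L_{v_j}+\Phi_j\circ y$, with $\Phi_j$ from Theorem B.1(ii) or C.2. The resulting functional is
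$$L_{v_j}(Q)+s\,\Phi_j(y(u)),$$
and it equals $\mu$ on the model near $u_0$. Since $\Phi_j(0)$ and $\nabla\Phi_j(0)$ tend to zero, the influence function of the second term at $u_0$ tends uniformly to zero. By (6), the variance bound is strict at $u_0$ for large $j$. It persists on a neighborhood $U$, because $V$ is weakly continuous and $\operatorname{Var}$ is weakly lower semicontinuous. Both sides of the bound transform identically under changes of location and scale.

If $u_0$ is not symmetric, shrink $U$ to exclude symmetric shapes. If it is symmetric, replace $U$ by $U\cap U^*$ and $\Phi$ by $\frac12(\Phi(u)-\Phi(u^*))$. This preserves exactness on the model and gives exactness on symmetric distributions. It preserves the variance bound by the triangle inequality in $L^2(F)$. In either case the function is good.

Now glue good functions as in Theorem D.2, obtaining $\sum_i\psi_iT_i$ with $T_i=m+s\Phi_{(i)}(u)$. At $F\in\mathcal C$, every $T_i$ that contributes has the same value $\mu(F)$. Since $\sum_i\psi_i=1$, the terms containing derivatives of the $\psi_i$ cancel. The influence function is thus a convex combination of those of the $T_i$, and it satisfies the variance bound. The final symmetrization in (3) preserves the bound as before. □

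### F. Robustness

Smoothness controls small contamination, and weak continuity is the basis of Hampel's qualitative robustness (17). To control large contamination, $T_0$ will be confined to an interval. Confining one estimator by a more resistant one is a familiar device. Here the interval must also contain the mean of every model member, although the mean is arbitrarily many interquartile ranges from the median in the lognormal family.

For a compact interval $I$ of length $|I|>0$, call $t\in(0,\frac12]$ *admissible* for $(G,I)$ if
$$G(I)\ge\tfrac12+t,\qquad G(I')\le\tfrac12-t\ \text{ for every interval $I'$ with }|I'|\le t|I| .$$
Let $\eta(G,I)$ be the supremum of the admissible values, or zero if there are none. If $t>\rho(F,G)$ is admissible for $F$, then $t-\rho(F,G)$ is admissible for $G$. Hence
$$|\eta(F,I)-\eta(G,I)|\le\rho(F,G).\tag{7}$$

**Theorem F.1.** *For $k=1$, there is an affine equivariant $T$ that satisfies Theorem .1(ii) and equals $T_0$ on a weakly open set containing $\mathcal C$.*

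*Proof.* For continuous $F$, an interval of mass greater than $\frac12$ contains $[Q(0.3),Q(0.4)]$ or $[Q(0.6),Q(0.7)]$. Let $c(F)>0$ be the smaller of these two lengths.

*The bound on the model.* For $\eta>0$, put
$$H(\eta)=\sup\Big\{\frac{\operatorname{dist}(\mu(F),I)}{|I|}:F\in\mathcal C,\ \eta(F,I)\ge\eta\Big\},\qquad\sup\emptyset=0.$$
This is finite. Symmetric distributions contribute zero, since the center lies in every interval of mass greater than $\frac12$.

The contributing members of the model contain no spreading sequence. Indeed, $t=\eta/2$ would be admissible along such a sequence, giving $|I_n|\ge Q_n(\frac12+t)-Q_n(\frac12)$. But $[0,Q_n(\frac12)]$ has mass $\frac12$, and its length would eventually be at most $t|I_n|$, a contradiction.

The contributing parameters are therefore relatively compact in $K$. The ratio defining $H$ is at most
$$\max\big(|\mu-Q(0.3)|,\,|\mu-Q(0.7)|\big)/c(F),$$
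which is continuous on $K$. So $H(\eta)<\infty$.

*Definition of $T$.* Since $H$ is nonincreasing, there is a continuous nonincreasing $h$ on $(0,\frac12]$ with $h(\eta)\ge H(\eta)+1/\eta$. Set $h(0)=\infty$ and
$$T_+(G)=\inf_I\big\{\max I+h(\eta(G,I))|I|\big\},\qquad T_-(G)=\sup_I\big\{\min I-h(\eta(G,I))|I|\big\}.$$
Intervals with rational endpoints give the same values, so these are measurable on samples. An interval with $\eta(G,I)>0$ contains every median of $G$, so $T_-\le T_+$. Define
$$T=\min\big(T_+,\max(T_-,T_0)\big).$$
This functional is affine equivariant.

*Boundedness.* Let $F$ be continuous and $r<\frac12$. Choose $\gamma>0$ with $r+\gamma<\frac12$, and $I$ with $F(I)\ge\frac12+r+\gamma$. By continuity of $F$, there is a $t\in(0,\gamma]$ such that all intervals of length at most $t|I|$ have $F$-mass at most $\frac12-r-\gamma$. Then $\eta(G,I)\ge t$ whenever $\rho(F,G)\le r$. For all such $G$, $T(G)$ is within $h(t)|I|$ of $I$.

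*Continuity.* Let $G_n\to F$ weakly, with $F$ continuous. Then $\rho(G_n,F)\to0$. By (7), $\limsup T_+(G_n)\le T_+(F)<\infty$.

Choose $I_n$ attaining $T_+(G_n)$ to within $1/n$. Eventually $F(I_n)\ge\frac14$, so $|I_n|$ is bounded away from zero and $\max I_n$ is bounded below. Thus $h(\eta(G_n,I_n))|I_n|$ is bounded. Since $h(\eta)\ge1/\eta\ge2$, the lengths $|I_n|$ are bounded and $\eta(G_n,I_n)$ is bounded away from zero. By (7) and uniform continuity of $h$ away from zero, $T_+(F)\le\liminf T_+(G_n)$. So $T_+$, and likewise $T_-$, is continuous at $F$. Hence $T$ is too.

*Agreement near $\mathcal C$.* For $F\in\mathcal C$, the choice of $h$ gives
$$T_-(F)\le\mu(F)-2c(F),\qquad T_+(F)\ge\mu(F)+2c(F).$$
As $T_0(F)=\mu(F)$, continuity shows that $T=T_0$ on a neighborhood of $F$. □

If at most $rn$ observations in a sample from continuous $F$ are replaced arbitrarily, the empirical distribution is within $r+o(1)$ of $F$ in $\rho$, almost surely. For $r<\frac12$, the estimator is therefore eventually bounded by a constant independent of the sample size and the replacements. Its breakdown point is thus not sample-dependent in the sense of (1).

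Neither the radius $\frac12$ nor the restriction $\alpha_0>1$ can be removed. The first assertion below is classical (18).

**Theorem F.2.** *No translation equivariant functional is bounded on a $\rho$-ball of radius $\frac12$. A functional equal to the mean on all Pareto distributions with index greater than 1 is unbounded on the ball of radius $1-1/\alpha$ about the Pareto distribution with index $\alpha$. This radius is less than $\frac12$ when $\alpha<2$.*

*Proof.* The distributions $\frac12F+\frac12F(\cdot\pm M)$ both lie in the ball of radius $\frac12$ about $F$. They differ by a translation of size $M$, which is arbitrary.

For $1<\alpha'<\alpha$, the Pareto densities on $[1,\infty)$ satisfy $f_{\alpha'}\ge(\alpha'/\alpha)f_\alpha$. Their total variation distance is therefore at most $1-\alpha'/\alpha<1-1/\alpha$. The mean $\alpha'/(\alpha'-1)$ diverges as $\alpha'\downarrow1$. □

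### G. Robust estimations of the central moments

**Theorem G.1.** *Let $\mathcal M$ be a model of order $k$ in the sense of Definition C.1, and let $0\le\epsilon<\frac12$.*

*If $k=1$, Theorem .1 holds for the union of $\mathcal M$ and the continuous symmetric distributions.*

*If $k\ge2$, there is a functional with $T_k(aX+b)=a^kT_k(X)$, $a\ne0$, that equals the $k$th central moment $\mu_k$ on $\mathcal M$ and satisfies Theorem .1(ii). It is smooth near $\mathcal M$, so Theorem E.1 applies there. For odd $k$, it vanishes on every symmetric distribution.*

*Proof.* The case $k=1$ was proven in Subsections D–F. For $k\ge2$, take $\Phi$ from Theorem D.2 and start from
$$\tfrac12s^k\big(\Phi(u)+(-1)^k\Phi(u^*)\big),$$
defined as zero when $s=0$. This has the stated equivariance and equals $\mu_k$ on $\mathcal M$.

In the proof of Theorem F.1, define $H(\eta)$ as the supremum of $|\mu_k(F)|/|I|^k$ over $F\in\mathcal M$ with $\eta(F,I)\ge\eta$. The same compactness argument shows that it is finite. Choose $h$ as before, and confine the functional to $[-B,B]$, where
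$$B(G)=\inf_Ih(\eta(G,I))|I|^k.$$
The boundedness and continuity arguments apply to $B$, with $|I|^k$ in place of $|I|$. On $\mathcal M$, $B\ge|\mu_k|+2c(F)^k$, so the restriction is inactive near $\mathcal M$. The last assertion follows from equivariance. □

By Subsection C, one functional $T_k$ serves simultaneously for:

- all Weibull and lognormal distributions;
- Pareto distributions with index at least a fixed $\alpha_0>k$;
- gamma distributions with shape bounded above by a fixed constant;
- generalized Gaussian distributions with exponent in a fixed compact subset of $(0,\infty)$.

The ratios $T_3/T_2^{3/2}$ and $T_4/T_2^2$ are then consistent and asymptotically normal for skewness and kurtosis on any model of order 4. No congruence hypothesis of the kind used in (1, 2) is required.

## Discussion

For the classes treated here, the residual bias of the invariant moments in (1, 2) can be removed entirely. Trimming discards the tails, but analyticity recovers them, and Theorem B.1 shows that the recovery remains smooth where families cross or touch.

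Some restriction on the class is unavoidable. Mixing a unimodal distribution with an arbitrarily small weight of a long uniform distribution, starting at the mode, preserves unimodality and moves the mean arbitrarily far. No weakly continuous functional can therefore equal the mean on all unimodal distributions.

The results have three limitations. First, the ascending chain condition and the partition of unity give no explicit formula, and no claim is made about accuracy at a given sample size. Second, the influence function is bounded at each member of the class, but no bound uniform over all shapes is proven. Third, the efficiency guarantee allows the trimming level to vary from one neighborhood to another. With a prescribed $\epsilon>0$, the asymptotic variance is finite but may be large. The best variance attainable at a prescribed trimming level remains to be determined.
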